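# Annealed local training finds global minimum distance estimators in smooth regular models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum distance (MD) estimator can be built offline by minimizing the distance averaged over a uniform design of samples. The existing convergence theory assumes that this nonconvex cost is minimized globally. We prove that local optimization is enough if a roughness penalty is added and halved at each stage, while the approximating class and the design are refined on a model-independent schedule. The model must be smooth and identifiable on a compact box, with a derivative of full rank. The individual estimation problems may have arbitrarily many spurious local minima, and the starting point is arbitrary.

For the $L^p$ distance between distribution functions, with $p$ even, the trained estimators attain in the limit the global minimum up to $O(n^{-1/(4p)})$, where $n$ is the sample size. For $p=2$ and large $n$, they converge to the exact MD estimator on samples near the model. For $\ell^p$ distances between finitely many statistics, and for grouped likelihoods, the limit is exactly optimal. Convergence is in measure over the sample space, and no rate in the number of stages is obtained.

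*Keywords:* Minimum distance estimation; Functional optimization; Amortized optimization; Local minima; Annealing

## 1. Introduction

Let $z=(x_1,\dots,x_n)$ be a sample with empirical distribution function $F_n(\cdot,z)$, and let $\{F(\cdot,\theta):\theta\in\Theta\}$ be a parametric family. Wolfowitz [18] calls $\hat\theta$ a *minimum distance estimate* if

$$\|F(\cdot,\hat\theta)-F_n(\cdot,z)\|<\inf_{\theta\in\Theta}\|F(\cdot,\theta)-F_n(\cdot,z)\|+\gamma(n),\tag{1}$$

where $\gamma(n)\to0$. The distance is usually not convex in $\theta$, so each new sample calls for a global search.

Cervellera and Macciò [5] proposed to move this work offline. Their global approximate minimum distance (GAMD) method averages the cost over uniformly spread samples and minimizes the average over a class of functions of $z$. The same idea is now widely used under the name of objective-based amortized optimization [2].

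The convergence theorem of [5] concerns a *global* minimizer of the averaged cost. That cost is made of the same nonconvex functions, and in practice it is minimized by a local method. The basic question is therefore whether averaging removes the need for a global search or only postpones it. There is an evident obstacle. If the class can interpolate at the design points, any choice of a spurious local minimum at each point gives a local minimum of the average.

We show that a vanishing roughness penalty overcomes this obstacle for every smooth, identifiable model of full rank on a compact box. At each stage the penalty is halved, and a descent method is run from the previous solution to an approximate local minimum. Whichever local minima are selected, the resulting functions are asymptotically global MD estimators, in the senses made precise in Theorems 3.2 and 3.3. No MD estimate is supplied during training, no data are simulated from the model, and the MD estimator need not be continuous.

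The reason is that the penalty couples neighboring samples. Although the trained functions may develop jumps, the *cost* they attain converges, along subsequences, to a continuous function of the sample. At each sample this limit is a stationary value of the corresponding estimation problem. Second-order optimality forces the limit to be almost zero near some point of the model. Spurious stationary values near the model are bounded away from zero, so this property spreads along the whole model. A triangle inequality then carries optimality to all other samples.

Earlier global optimality results for trained functions rely on a favorable pointwise problem. The loss is convex in the output in [6,11], and the single-period problems have no suboptimal stationary points in [19]. Within amortized optimization, Kim and Kim [12] replace the objective by a learned surrogate that can be minimized by convex programming. Liu et al. [13] follow a path of objectives under a local condition of strong convexity type. Holl and Thuerey [9] observed experimentally that solving many inverse problems jointly with a network can outperform separate local searches. We know of no earlier theorem showing that local training of the averaged objective solves the individual problems globally when they have spurious local minima.

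Several tools in the proof come from the calculus of variations:

- The telescoping of the penalties is a discrete form of Struwe's monotonicity argument [17].
- The conservation law is the stress-energy identity used for phase transitions, as in [10].
- The compactness step is a version of Allard's strong constancy lemma [1].
- Testing stability with a derivative of the solution goes back at least to Casten and Holland [4].

The passage from local to global optimality also has an analogue in mechanism design [3].

Section 2 describes the procedure and Section 3 states the convergence results. Section 4 checks the assumptions on examples, and Section 5 discusses the limits of the analysis. The proofs are in the Appendices.

## 2. The annealed minimum distance estimation approach

After rescaling, let $\Theta=[0,1]^k$ and $X=[0,1]$. Fix an even integer $p\ge2$. We consider three problems. Each has an open convex data domain $D\subset\mathbb R^d$, a model map $m$, and a cost $J$ on $\bar D\times\Theta$.

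**(S) Samples.** Here $d=n$, and $D=\{0<x_1<\dots<x_n<1\}$ consists of ordered samples. Put $m(\theta)=F(\cdot,\theta)$ and $y(z)=F_n(\cdot,z)$, both restricted to $X$. With the norm of $L^p(X)$, let

$$J(z,\theta)=\|m(\theta)-y(z)\|^p.\tag{2}$$

This is the problem of [5], without smoothing of $F_n$.

**(M) Statistics.** Here $D=(0,1)^d$, $m:\Theta\to[0,1]^d$ and $y(z)=z$. The cost is (2) with the $\ell^p$ norm. The vector $z$ may contain rescaled moments or the values of $F_n$ at $d$ nodes. One trained function then serves every sample size.

**(L) Grouped likelihood.** Here $D=(0,1)^d$, $m:\Theta\to(0,1]^d$, and

$$J(z,\theta)=\sum_{i=1}^d\big(m_i(\theta)-z_i\log m_i(\theta)\big).$$

For cell probabilities $m_i$ and observed frequencies $z_i$, the minimizers are the maximum likelihood estimates.

**Assumption 2.1.** The map $m$ is injective, and its derivative is injective at every point of $\Theta$. In (S), $F$ is $C^\infty$ on $X\times\Theta$. In (M) and (L), $m$ is $C^\infty$ on $\Theta$.

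Write $V(z)=\min_\theta J(z,\theta)$. We call $\theta$ *stationary for* $z$ if

$$\nabla_\theta J(z,\theta)\cdot(\theta'-\theta)\ge0\quad\text{for all }\theta'\in\Theta.$$

We remove the constraint through the link $\vartheta(u)=(\sin^2u_1,\dots,\sin^2u_k)$. A function $\psi:D\to\mathbb R^k$ thus defines the estimator $\vartheta(\psi(z))$. With $dz$ the uniform probability on $D$, set

$$\Phi(\psi)=\int_DJ\big(z,\vartheta(\psi(z))\big)\,dz,\qquad E_\lambda(\psi)=\Phi(\psi)+\frac\lambda2\int_D|\nabla\psi|^2\,dz.$$

As in [5], $\Phi$ is replaced by an average over a design $w^L=\{(t_l,z_l)\}_{l\le L}\subset[0,1]^{d+1}$:

$$\Phi_{\rm emp}(w^L,\psi)=\frac1L\sum_{l=1}^LU\big(t_l,z_l,\vartheta(\psi(z_l))\big).$$

In (S), each $z_l$ is sorted before use and $U(t,z,\theta)=(F(t,\theta)-F_n(t,z))^p$. In (M) and (L), $U=J$. The penalty does not involve the model and is evaluated exactly.

Stage $j\ge1$ uses a class $\Gamma_j$, a design $w^{L_j}$, and the numbers

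$$\lambda_j=2^{-j},\qquad\delta_j=\lambda_j^{6d+15}.$$

**Assumption 2.2.** The classes $\Gamma_1\subset\Gamma_2\subset\cdots$ consist of Lipschitz maps $\bar D\to\mathbb R^k$, and the following hold.

(i) There is a finite-dimensional linear space $S_j$ with $\Gamma_j+S_j\subset\Gamma_j$. Every $\phi\in C_c^\infty(D;\mathbb R^k)$ with $\|\phi\|_{C^2}\le1$ is within $\delta_j$ of $S_j$ in $W^{1,\infty}$.

(ii) For some $K_j\ge1$, every $\psi\in\Gamma_j$ with $\int|\nabla\psi|^2\le\lambda_j^{-2}$ is $K_j$-Lipschitz.

(iii) The star discrepancy of $w^{L_j}$ is at most $(\delta_j/K_j)^{d+2}$.

These conditions do not depend on the model. One may take $\Gamma_j=S_j$ to be the continuous piecewise linear maps on a sufficiently fine regular triangulation. One may also take a sufficiently large finite part of any dictionary whose span is dense in $C^1$, such as polynomials or sigmoidal units. Adding trainable networks with bounded size and weights preserves (i) and (ii). Condition (iii) holds for a long enough segment of any low-discrepancy sequence.

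**The procedure.** Choose any $\psi_0\in\Gamma_1$. At stage $j$, put

$$\hat E_j(\psi)=\Phi_{\rm emp}(w^{L_j},\psi)+\frac{\lambda_j}2\int_D|\nabla\psi|^2\,dz,$$

and let $\psi_j$ be any element of $\Gamma_j$ such that

$$\hat E_j(\psi_j)\le\hat E_j(\psi_{j-1})\tag{3}$$

and, for all $\phi\in S_j$ with $\|\phi\|_{W^{1,\infty}}\le1$,

$$|\hat E_j'(\psi_j)[\phi]|\le\delta_j,\qquad\hat E_j''(\psi_j)[\phi,\phi]\ge-\delta_j.\tag{4}$$

The estimator produced at stage $j$ is $\theta_j(z)=\vartheta(\psi_j(z))$.

Every local minimum reached by descent from $\psi_{j-1}$ satisfies (3) and (4). On $\psi_{j-1}+S_j$, the function $\hat E_j$ is bounded below and has a Lipschitz Hessian. Hence the cubically regularized Newton method [15] completes each stage in finitely many steps.

## 3. Convergence results

The analysis uses only the following properties of the trained functions.

**Definition 3.1.** A sequence $\psi_j\in H^1(D;\mathbb R^k)$ is *admissible* if there are positive numbers $\lambda_j\to0$ and a constant $C$ such that

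$$\lambda_j\int_D|\nabla\psi_j|^2\to0\tag{5}$$

and, with $\delta_j=\lambda_j^{6d+15}$, for all large $j$ and all $\phi\in C_c^\infty(D;\mathbb R^k)$,

$$|E_{\lambda_j}'(\psi_j)[\phi]|\le C\delta_j\|\phi\|_{C^2},\qquad E_{\lambda_j}''(\psi_j)[\phi,\phi]\ge-C\delta_j\|\phi\|_{C^2}^2.\tag{6}$$

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, every run of the procedure is admissible.*

The next theorem describes the possible limits of the attained cost. It holds for every smooth family of optimization problems over $\Theta$.

**Theorem 3.1.** *Let $D$ be bounded, open and convex, let $J\in C^\infty(\bar D\times\Theta)$, and let $\Lambda$ bound the operator norm of $\nabla_z^2J$. Every admissible sequence has a subsequence along which $J(\cdot,\vartheta(\psi_j))$ converges in $L^1(D)$ to a Lipschitz function $W$ on $\bar D$, with $|\partial_iW|\le\sup|\partial_{z_i}J|$ for each $i$. Moreover, for every $z\in\bar D$ there is a $\theta$, stationary for $z$, such that*

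$$W(z)=J(z,\theta),\qquad W(z')\le J(z',\theta)+\Lambda|z'-z|^2\quad\text{for all }z'\in\bar D.\tag{7}$$

For estimation problems, (7) forces global optimality. In problem (S), denote the excess distance at stage $j$ by

$$e_j(z)=\|F(\cdot,\theta_j(z))-F_n(\cdot,z)\|-\min_\theta\|F(\cdot,\theta)-F_n(\cdot,z)\|.$$

**Theorem 3.2.** *Consider problem (S) under Assumptions 2.1 and 2.2. There are positive constants $C,r_0,n_0$, depending only on the model and on $p$, such that the following hold for every run of the procedure.*

*(i) For every $n$, with $\gamma(n)=Cn^{-1/(4p)}$,*

$$\lim_{j\to\infty}\int_D\big(e_j(z)-\gamma(n)\big)_+\,dz=0.$$

*(ii) Let $p=2$ and $n\ge n_0$. On the set of samples whose empirical distribution function is within $r_0$ of the model, the minimizer of the distance is unique, and $\theta_j$ converges to it in measure.*

**Theorem 3.3.** *Consider problem (M) or (L) under Assumptions 2.1 and 2.2. For every run of the procedure,*

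$$\lim_{j\to\infty}\int_D\Big(J(z,\theta_j(z))-\min_\theta J(z,\theta)\Big)\,dz=0.$$

The integral in Theorem 3.3 is the $L^1$ error criterion of [5].

The proofs of both theorems apply to every admissible sequence. Arguing by contradiction, we obtain a statement that involves no algorithm. In (M) and (L), for each $\eta>0$ there is $\varepsilon>0$ such that every local minimizer $\psi$ of $E_\lambda$ on $H^1$ satisfies

$$\lambda\Big(1+\int_D|\nabla\psi|^2\Big)\le\varepsilon\quad\Longrightarrow\quad\Phi(\psi)\le\int_DV+\eta.$$

A small random perturbation turns Theorem 3.2(i) into a guarantee for every sample, as in (1). Given $z$, evaluate $\theta_j$ at a uniform point $z'$ of $D\cap B(z,\rho)$. For fixed $\rho$, the volume of this set is bounded below uniformly in $z$. Moving from $z'$ to $z$ changes the excess distance by at most $2\|y(z)-y(z')\|\le2\rho^{1/p}$. The expected excess is therefore at most $\gamma(n)+2\rho^{1/p}+o(1)$ as $j\to\infty$, uniformly in $z$.

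## 4. Case studies

We check Assumption 2.1 for the two families considered in [5], and for a family with many spurious minima.

### 4.1. Rayleigh distribution

Let $F(t,\sigma)=1-\exp(-t^2/2\sigma^2)$, with $\sigma$ in a compact subinterval of $(0,\infty)$. The function $F$ is smooth, and $\partial_\sigma F<0$ for $t>0$. Thus Assumption 2.1 holds in (S), and in (M) for any positive nodes.

### 4.2. Mixtures of Gaussians

Consider mixtures of $M$ normal distributions with unit variance. Use as parameters the smallest mean, the successive gaps between means, and the stick-breaking fractions of the weights. Let these range over compact subintervals of $\mathbb R$, $(0,\infty)$ and $(0,1)$, respectively.

Let $g$ be either the difference of two such distribution functions or a directional derivative of one with respect to the parameters. Then $g(\pm\infty)=0$, and

$$g'(t)=e^{-t^2/2}\sum_iP_i(t)e^{\mu_it},$$

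with distinct $\mu_i$ and polynomials satisfying $\sum_i(1+\deg P_i)\le2M$. Unless all $P_i$ vanish, such a sum has at most $2M-1$ real zeros. If $g$ vanishes at $2M-1$ points, Rolle's theorem gives $2M$ zeros of $g'$, so all $P_i$ vanish. The two parameters then coincide, or the direction is zero.

Assumption 2.1 therefore holds in (S), in (M) with at least $2M-1$ nodes, and in (L) for a partition of the line into at least $2M$ intervals.

### 4.3. A model with many spurious minima

For an integer $N\ge3$ and $\theta\in[0,2\pi N]$, let

$$c(\theta)=\Big(\tfrac12+\tfrac14\cos\theta,\ \tfrac12+\tfrac14\sin\theta,\ \tfrac{\theta}{2\pi N}\Big),\qquad F(t,\theta)=t+\frac1{20}\sum_{i=1}^3c_i(\theta)\sin(i\pi t).$$

These are distribution functions on $[0,1]$, and Assumption 2.1 holds. The squared $L^2$ distance from $F(\cdot,\theta_0)$ is proportional to

$$\tfrac18\big(1-\cos(\theta-\theta_0)\big)+\frac{(\theta-\theta_0)^2}{(2\pi N)^2}.$$

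Its derivative changes sign from negative to positive across each interval of length $\pi$ centered at a point of $\theta_0+2\pi\mathbb Z$. Thus even noiseless data give at least $N-1$ local minima, only one of which can be global. Theorem 3.2 applies for every $N$.

## 5. Conclusions and future work

For smooth, identifiable models of full rank on a box, the global minimization assumed in the GAMD theory can be replaced by local minimizations with a decreasing penalty. Treating all samples together gives a guarantee that local search on a single sample does not have.

The result is asymptotic in the number of stages, and we prove no rate. The sufficient sizes of the classes and designs grow quickly with $d$, so we do not claim a running time below that of exhaustive search. Singular parameters, such as a vanishing mixture weight, are excluded. Rates and singular models are natural subjects for further work.

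## Appendix A. Compactness and critical values

The first lemma is a form of Allard's lemma [1].

**Lemma A.1.** *Let $w_j$, $f_j$ and $T_j$ be smooth scalar, vector and matrix fields on $\mathbb R^d$, supported in a fixed ball, with $\nabla w_j=f_j+\operatorname{div}T_j$. Suppose that $w_j$ is bounded in $L^\infty$, $f_j$ is bounded in $L^1$, and $T_j\to0$ in $L^1$. Then a subsequence of $w_j$ converges in $L^1$.*

**Proof.** If $\mathcal E$ is the fundamental solution of the Laplacian, then

$$w_j=\sum_a(\partial_a\mathcal E)*f_{j,a}+\sum_{a,b}\partial_a\partial_b(\mathcal E*T_{j,ab}).$$

Since $\nabla\mathcal E$ is locally integrable, the first sum is precompact in $L^1_{\rm loc}$ by the Kolmogorov–Riesz criterion. The operators in the second sum are of weak type $(1,1)$, by the Calderón–Zygmund theorem [16, Chs. II–III]. That sum therefore tends to zero in measure. A subsequence of $w_j$ thus converges in measure, and boundedness gives convergence in $L^1$. □

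The second lemma adapts the usual proof of Sard's theorem [14].

**Lemma A.2.** *Let $H\in C^\infty(D\times\mathbb R^k)$ and let $W$ be Lipschitz on $D$. For almost every $z$, every $u$ with $H_u(z,u)=0$ and $H(z,u)=W(z)$ satisfies $H_z(z,u)=\nabla W(z)$.*

**Proof.** Outside a set of arbitrarily small measure, $W$ and $\nabla W$ coincide with a $C^1$ function and its gradient [7, §6.6]. We may therefore assume that $W$ is $C^1$.

We first claim that the zeros of a smooth map $g$ on a manifold are covered by countably many smooth submanifolds with the following property: each zero lies in one of them on which the restriction of $g$ is *flat* at that zero, meaning that all its derivatives vanish there.

Use induction on the dimension, the case of dimension zero being trivial. Flat zeros are covered by the manifold itself. At any other zero, some derivative $\partial^\alpha g_i$ in a chart vanishes and has a nonzero gradient. These zeros lie in countably many hypersurfaces, to which the induction hypothesis applies. This proves the claim.

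Apply the claim to $g=H_u$, and fix one of the submanifolds $\mathcal N$. Call a point of $\mathcal N$ *bad* if $H_u|_{\mathcal N}$ is flat there, $H=W$, and $H_z\ne\nabla W$. We must show that the bad points project to a null subset of $D$.

By Sard's theorem, we may discard the points where the projection $\mathcal N\to D$ is not a submersion. Near any other point, $\mathcal N$ has coordinates $(z,s)$. Write $G(z,s)=H(z,u(z,s))$. At a bad point, $G_s$ is flat and $G_z=H_z$. The remaining bad points are therefore covered by countably many compact coordinate cubes, on each of which some partial derivative $\partial_{z_a}(G-W)$ is bounded away from zero.

Divide such a cube into $O(r^{-d-k})$ cubes of side $r$. If a small cube contains a bad point $(z_0,s_0)$, Taylor's formula gives $|G_s|\le C_Nr^N$ on it, for any $N$. Every bad point $(z,s)$ of that cube then satisfies

$$|G(z,s_0)-W(z)|\le C_N'r^N.$$

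By the lower bound on $\partial_{z_a}(G-W)$, these $z$ form a set of measure $O(r^N)$. Take $N>d+k$, sum over the small cubes, and let $r\to0$. □

## Appendix B. Proofs

**Proof of Proposition 3.1.** Let $P_j=\frac{\lambda_j}2\int|\nabla\psi_j|^2$, with $\lambda_0=1$. Since $0\le U\le B$ for some $B$, (3) gives $P_j\le B+P_{j-1}/2$. Thus $P_j$ is bounded. By Assumption 2.2(ii), both $\psi_j$ and $\psi_{j-1}$ are $K_j$-Lipschitz for large $j$.

Consider the integrand of $\Phi_{\rm emp}$ at either function. Consider also its first and second derivatives in a direction $\phi$ with $\|\phi\|_{W^{1,\infty}}\le1$. All these integrands are bounded by a constant.

Divide $[0,1]^{d+1}$ into cells of side $1/b$, where $b=\lceil K_j/\delta_j\rceil$. Sorting is 1-Lipschitz, so each integrand oscillates by at most $CK_j/b$ on a cell. In (S) we must except the cells that meet a hyperplane $t=x_i$, whose total volume is $O(1/b)$. The empirical mass of a cell differs from its volume by at most $2^{d+1}$ times the star discrepancy. Each quadrature error is therefore at most

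$$CK_j/b+Cb^{d+1}(\delta_j/K_j)^{d+2}\le C'\delta_j.\tag{8}$$

By (3) and (8), for large $j$,

$$\Phi(\psi_j)+P_j\le\Phi(\psi_{j-1})+P_{j-1}-\tfrac12P_{j-1}+C\delta_j.$$

Summation gives $\sum_jP_j<\infty$, and (5) follows.

By (8), the inequalities (4) also hold for $E_{\lambda_j}$, with $C\delta_j$ in place of $\delta_j$. The forms $E'_{\lambda_j}(\psi_j)$ and $E''_{\lambda_j}(\psi_j)$ are uniformly bounded on $W^{1,\infty}$. Approximating test functions as in Assumption 2.2(i) now gives (6). □

**Proof of Theorem 3.1.** Put $H(z,u)=J(z,\vartheta(u))$. This function is periodic in $u$, and all its derivatives are bounded. We omit the index $j$. Norms are taken over fixed compact subsets of $D$, on which constants may depend. Throughout, $\zeta\in C_c^\infty(D)$ is a fixed cutoff function.

*Step 1: smoothing.* Let $h=\lambda^3$, so that $\delta=h^{2d+5}$. Let $\xi=\psi*\rho_h$, where $\rho_h$ is a standard mollifier. Testing the first inequality of (6) with translates of $\rho_h$ gives

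$$|\lambda\Delta\xi-H_u(\cdot,\psi)*\rho_h|\le C\delta h^{-d-2}\le Ch.$$

In particular, $|\Delta\xi|\le C/\lambda$. The gradients of $\psi$ and of $H_u(\cdot,\psi)$ have $L^2$ norm $O(\lambda^{-1/2})$. Mollification therefore changes each of these functions by $O(h\lambda^{-1/2})$ in $L^2$. Hence

$$\lambda\Delta\xi=H_u(z,\xi)+r,\qquad\|r\|_2+\|\xi-\psi\|_2\le C\lambda^{5/2},\qquad\lambda\|\nabla\xi\|_2^2\to0.\tag{9}$$

The interior estimates for the Laplacian [8, Ch. 9] bound $\|\nabla\xi\|_\infty+\|\nabla^2\xi\|_2$ by a multiple of $\|\Delta\xi\|_\infty+\|\nabla\xi\|_2$, taken on a slightly larger set. Using this, and differentiating the mollifier, we get

$$\|\nabla\xi\|_\infty+\|\nabla^2\xi\|_2\le C/\lambda,\qquad\|\nabla\xi\|_{C^2}\le Ch^{-d-2}\lambda^{-1/2}.\tag{10}$$

From now on, $H$ and its derivatives are evaluated at $(z,\xi(z))$. Suppose that $\phi$ has fixed compact support, $\|\phi\|_\infty\le C/\lambda$, and $\|\phi\|_{C^2}\le Ch^{-d-2}\lambda^{-1/2}$. Then

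$$Q(\phi):=\int\big(\phi^{\mathsf T}H_{uu}\phi+\lambda|\nabla\phi|^2\big)\ge-C\lambda^{1/2}.\tag{11}$$

Indeed, the error in the second inequality of (6) is $O(h/\lambda)$, and replacing $\psi$ by $\xi$ costs $O(\lambda^{5/2}\lambda^{-2})$.

*Step 2: pointwise optimality conditions.* Multiply the equation in (9) by $\zeta^2H_u$ and integrate by parts. This gives

$$\int\zeta^2|H_u|^2\le C\lambda\big(\|\nabla\xi\|_2+\|\nabla\xi\|_2^2\big)+C\|r\|_2\to0.$$

Next, let $\chi$ be smooth, positive on $(-\infty,0)$, and zero elsewhere. In (11), take the vector $\phi$ whose only nonzero component is $\phi_i=\zeta\chi(H_{u_iu_i})$. This is allowed by (10), and $\lambda\int|\nabla\phi|^2\to0$ by (9). It follows that the nonpositive quantity $\int\zeta^2\chi(H_{u_iu_i})^2H_{u_iu_i}$ tends to zero. Thus, locally in measure,

$$H_u\to0,\qquad\min(H_{u_iu_i},0)\to0\quad(1\le i\le k).\tag{12}$$

*Step 3: convergence of the cost.* Let $w(z)=H(z,\xi(z))$ and

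$$T_{ab}=\lambda\Big(\partial_a\xi\cdot\partial_b\xi-\tfrac12\mathbb 1_{a=b}|\nabla\xi|^2\Big).$$

Since $\sum_b\partial_bT_{ab}=\lambda\Delta\xi\cdot\partial_a\xi$, equation (9) gives

$$\partial_aw=H_{z_a}-r\cdot\partial_a\xi+\sum_b\partial_bT_{ab}.\tag{13}$$

Both $T$ and $r\cdot\partial_a\xi$ tend to zero in $L^1_{\rm loc}$, so Lemma A.1 applies to $\zeta w$. By a diagonal argument, (9), and the boundedness of $H$, a subsequence of $H(\cdot,\psi)$ converges in $L^1(D)$ to some $W$. Along it, $w\to W$ in $L^1_{\rm loc}$.

By (13), $H_z\to\nabla W$ in distributions. This proves the bounds on $\partial_iW$. Since $D$ is convex, $W$ has a Lipschitz representative on $\bar D$.

*Step 4: semiconcavity.* Fix a unit vector $v$ and write $\xi_v=\partial_v\xi$. Differentiating (9) gives

$$\lambda\Delta\xi_v=H_{uu}\xi_v+H_{uz}v+\partial_vr.$$

Use the identity $|\nabla(\zeta\xi_v)|^2=\nabla\xi_v:\nabla(\zeta^2\xi_v)+|\xi_v|^2|\nabla\zeta|^2$ and integrate by parts. We obtain

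$$Q(\zeta\xi_v)=-\int\zeta^2\,\xi_v\cdot H_{uz}v+\int r\cdot\partial_v(\zeta^2\xi_v)+\lambda\int|\xi_v|^2|\nabla\zeta|^2.$$

The last two terms tend to zero by (9) and (10). By (10), inequality (11) applies to $\zeta\xi_v$. Hence

$$\limsup\int\zeta^2\,\xi_v\cdot H_{uz}v\le0.$$

The chain rule gives $\partial_v(v\cdot H_z)=v^{\mathsf T}H_{zz}v+\xi_v\cdot H_{uz}v$. Multiply by $\zeta^2$, integrate, and pass to the limit:

$$\int W\,\partial_v^2(\zeta^2)\le\Lambda\int\zeta^2.$$

Take for $\zeta^2$ the translates of a mollifier that is the square of a smooth function. The corresponding mollifications of $W$ have Hessian at most $\Lambda I$. Therefore $W-\frac\Lambda2|z|^2$ is concave.

*Step 5: conclusion.* Pass to a subsequence along which (12) and $w\to W$ hold almost everywhere. For almost every $z$, a cluster point $u$ of $\xi(z)$ modulo the periods satisfies

$$H(z,u)=W(z),\qquad H_u(z,u)=0,\qquad H_{u_iu_i}(z,u)\ge0.$$

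Let $\theta=\vartheta(u)$. If $0<\theta_i<1$, then $H_{u_i}=J_{\theta_i}\sin2u_i$ gives $J_{\theta_i}=0$. If $\theta_i\in\{0,1\}$, then $H_{u_iu_i}=2J_{\theta_i}\cos2u_i$. This gives $J_{\theta_i}\ge0$ at $\theta_i=0$ and $J_{\theta_i}\le0$ at $\theta_i=1$. So $\theta$ is stationary for $z$.

By Lemma A.2, for almost every $z$ we also have $\nabla W(z)=\nabla_zJ(z,\theta)$. Step 4 and Taylor's formula then give

$$W(z')\le J(z,\theta)+\nabla_zJ(z,\theta)\cdot(z'-z)+\tfrac\Lambda2|z'-z|^2\le J(z',\theta)+\Lambda|z'-z|^2.$$

Stationarity and (7) are closed conditions on $(z,\theta)$, and $\Theta$ is compact. The conclusion therefore extends to every $z\in\bar D$. □

Before proving the remaining theorems, we record some properties of (S). With $x_0=0$ and $x_{n+1}=1$,

$$J(z,\theta)=\sum_{i=0}^n\int_{x_i}^{x_{i+1}}\Big(F(t,\theta)-\frac in\Big)^pdt.$$

Thus $J$ is smooth on $\bar D\times\Theta$, and

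$$\partial_{x_i}J=\Big(F(x_i,\theta)-\frac{i-1}n\Big)^p-\Big(F(x_i,\theta)-\frac in\Big)^p.$$

It follows that $|\partial_{x_i}J|\le p/n$, and that $\nabla_z^2J$ is diagonal with entries in $[0,C/n]$, where $C$ does not depend on $n$. So $J$ is convex in $z$, and we may take $\Lambda=C/n$. In (M), $J$ is also convex in $z$.

**Lemma B.1.** *Consider (S) or (M) under Assumption 2.1. Let $W$ be as in Theorem 3.1, and put $\omega=W^{1/p}$.*

*(a) There are $z^*$ and $\theta^*$ with*

$$\omega(z^*)=\|m(\theta^*)-y(z^*)\|=\min_{z\in\bar D}\|m(\theta^*)-y(z)\|.$$

*(b) There is $a>0$, depending only on $m$ and $p$, with the following property. If $y(z)$ is within $\varepsilon\le a$ of the model and $\omega(z)\le4a$, then $\omega(z)\le2\varepsilon$.*

*(c) For all $z^0,\dots,z^N\in\bar D$ and $b>0$,*

$$\omega(z^N)\le\max(\omega(z^0),b)+\sum_{i<N}\Big(\|y(z^{i+1})-y(z^i)\|+\Lambda b^{1-p}|z^{i+1}-z^i|^2\Big).$$

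**Proof.** (a) Let $z^*$ minimize $W$, and let $\theta^*$ be given by (7). For $z\in\bar D$ and $0<s<1$, convexity gives

$$W(z^*)\le W(z^*+s(z-z^*))\le(1-s)W(z^*)+sJ(z,\theta^*)+\Lambda s^2|z-z^*|^2.$$

Letting $s\to0$ yields $J(z^*,\theta^*)=W(z^*)\le J(z,\theta^*)$.

(b) Assumption 2.1 and compactness give $|\theta-\theta'|\le C\|m(\theta)-m(\theta')\|$. By Taylor's formula, there is $C_1>0$ with

$$\|m(\theta')-m(\theta)-Dm(\theta)(\theta'-\theta)\|\le C_1\|m(\theta')-m(\theta)\|^2.\tag{14}$$

Let $\|m(\theta')-y(z)\|\le\varepsilon$. Take $\theta$ from (7) and put $R=m(\theta)-y(z)$, so that $\|R\|=\omega(z)$. Stationarity says that

$$\langle R^{p-1},Dm(\theta)(\theta'-\theta)\rangle\ge0.$$

By (14), $Dm(\theta)(\theta'-\theta)$ differs from $-R$ by at most $\varepsilon+C_1(\|R\|+\varepsilon)^2$ in norm. Hölder's inequality gives

$$\|R\|\le\varepsilon+C_1(\|R\|+\varepsilon)^2.$$

Take $a=1/(15C_1)$. The hypotheses then imply $\|R\|\le\varepsilon+(\|R\|+\varepsilon)/3$, that is, $\|R\|\le2\varepsilon$.

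(c) By (7) at $z^i$ and the triangle inequality,

$$\omega(z^{i+1})^p\le\big(\omega(z^i)+\|y(z^{i+1})-y(z^i)\|\big)^p+\Lambda|z^{i+1}-z^i|^2.$$

For $x\ge b$ and $A\ge0$ we have $(x^p+A)^{1/p}\le x+Ab^{1-p}$. Hence $\max(\omega(z^i),b)$ increases at step $i$ by at most the corresponding summand. □

To prove Theorems 3.2 and 3.3, it suffices to bound each limit $W$ given by Theorem 3.1, because every subsequence of an admissible sequence is admissible. We always have $W\ge V$.

**Proof of Theorem 3.2.** In this proof, constants depend only on the model and on $p$. Since $e_j\le1$, we may assume that $n$ is large.

For ordered samples, $\|y(z)-y(z')\|_{L^1}=n^{-1}\sum_i|x_i-x_i'|$. The bound $|\partial_iW|\le p/n$ therefore gives

$$|\omega(z)-\omega(z')|\le\big(p\,\|y(z)-y(z')\|\big)^{1/p}.\tag{15}$$

For a nondecreasing, right-continuous $G:(0,1)\to[0,1]$, define the sample $z[G]\in\bar D$ by

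$$x_l=\inf\{t\in(0,1):G(t)\ge(l-\tfrac12)/n\},$$

with $\inf\emptyset=1$. Then $|y(z[G])-G|\le1/(2n)$ on $(0,1)$.

We first prove that

$$\omega(z[m(\theta)])\le1/n\quad\text{for every }\theta\in\Theta.\tag{16}$$

By Lemma B.1(b), it is enough to bound the left side by $4a$. Lemma B.1(a) gives $\omega(z^*)\le1/(2n)$ and $\|y(z^*)-y(z[m(\theta^*)])\|\le1/n$. Together with (15), this proves (16) at $\theta^*$.

If (16) holds at $\theta$ and $|\theta'-\theta|\le1/n$, then (15) gives

$$\omega(z[m(\theta')])\le1/n+Cn^{-1/p}\le4a.$$

So (16) holds at $\theta'$. Finitely many such steps reach every point of $\Theta$.

Now fix $z$. Let $\theta$ minimize $J(z,\cdot)$, and put $\ell=V(z)^{1/p}$. Set

$$\kappa=n^{-1/4},\qquad N=\lceil n^{3/4}\rceil,\qquad b=\kappa^{1/p}.$$

For $0\le i\le N$, let $z^i=z[G_i]$, where

$$G_i(t)=(1-\kappa)\Big[\Big(1-\frac iN\Big)F(t,\theta)+\frac iNF_n(t,z)\Big]+\kappa t.$$

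Consecutive functions $G_i$ differ uniformly by at most $1/N$, and each increases at rate at least $\kappa$. Corresponding coordinates of $z^i$ and $z^{i+1}$ therefore differ by at most $1/(\kappa N)$. Since $\Lambda=C/n$,

$$\Lambda|z^{i+1}-z^i|^2\le\frac C{(\kappa N)^2},\qquad\|y(z^{i+1})-y(z^i)\|\le\frac\ell N+\frac1n.$$

By (15) and (16), $\omega(z^0)\le Cb$ and $\omega(z)\le\omega(z^N)+Cb$. Lemma B.1(c) now gives

$$\omega(z)\le\ell+Cb+\frac Nn+\frac{Cb}{\kappa^3N}\le V(z)^{1/p}+C'n^{-1/(4p)}.\tag{17}$$

This proves (i).

For (ii), let $p=2$ and let $\theta$ be stationary for $z$. Put $R=m(\theta)-y(z)$. Expanding the square and using (14) and stationarity, we get

$$J(z,\theta')-J(z,\theta)\ge(1-2C_1\|R\|)\,\|m(\theta')-m(\theta)\|^2.$$

Thus a stationary point with $\|R\|<1/(2C_1)$ is the unique global minimizer.

Take $r_0=1/(8C_1)$, and choose $n_0$ so that (17) holds with its last term at most $r_0$ for $n\ge n_0$. If $V(z)^{1/2}\le r_0$, the stationary point in (7) has $\|R\|=\omega(z)\le2r_0$. Hence the minimizer is unique and $W(z)=V(z)$.

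It follows that $J(\cdot,\theta_j)\to V$ in measure on this set of samples. Along any subsequence converging almost everywhere, uniqueness and the compactness of $\Theta$ force $\theta_j(z)$ to converge to the minimizer. This gives convergence in measure. □

**Proof of Theorem 3.3.** Consider first (M). Since $m(\Theta)\subset\bar D$, Lemma B.1(a) gives $\omega(m(\theta^*))=0$. By Lemma B.1(b) with $\varepsilon=0$, the continuous function $\omega\circ m$ takes no value in $(0,4a]$. As $\Theta$ is connected, $\omega\circ m$ vanishes identically.

Apply Lemma B.1(c) to $N$ equal steps along the segment from $m(\theta)$ to $z$. Letting $N\to\infty$ and then $b\to0$ gives $\omega(z)\le\|z-m(\theta)\|$. Since $\theta$ is arbitrary, $W=V$.

Now consider (L), where $\Lambda=0$. The function $x-c\log x$ has its unique minimum at $x=c$ for $c>0$. Hence $\theta'$ is the unique minimizer of $J(m(\theta'),\cdot)$. Take any $\theta$ supplied by (7), and put $z'=m(\theta)$ in that inequality. This shows that $W=V$ at one point of the model.

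Suppose that $\theta$ is stationary for $m(\theta')$, and let $R=m(\theta)-m(\theta')$. Estimate (14) holds for the Euclidean norm. Together with stationarity, it gives

$$\sum_i\frac{R_i^2}{m_i(\theta)}\le C|R|^3.$$

So either $R=0$, or $|R|$ is at least a fixed positive constant. In the second case, compactness gives $J(m(\theta'),\theta)-V(m(\theta'))\ge c$ for a fixed $c>0$. Thus the continuous function $(W-V)\circ m$ takes no value in $(0,c)$. By connectedness, it vanishes on $\Theta$.

For each $\theta'$, the parameter supplied by (7) at $z=m(\theta')$ must therefore be $\theta'$ itself. Hence $W\le J(\cdot,\theta')$ on $\bar D$ for every $\theta'$, and $W=V$. □

## References

[1] W.K. Allard, An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled, Proc. Sympos. Pure Math. 44 (1986) 1–28.

[2] B. Amos, Tutorial on amortized optimization, arXiv:2202.00665.

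[3] G. Carroll, When are local incentive constraints sufficient? Econometrica 80 (2012) 661–686.

[4] R.G. Casten, C.J. Holland, Instability results for reaction diffusion equations with Neumann boundary conditions, J. Differential Equations 27 (1978) 266–273.

[5] C. Cervellera, D. Macciò, A numerical method for minimum distance estimation problems, J. Multivariate Anal. 102 (2011) 789–800.

[6] L. Chizat, F. Bach, On the global convergence of gradient descent for over-parameterized models using optimal transport, Adv. Neural Inf. Process. Syst. 31 (2018).

[7] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, 1992.

[8] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

[9] P. Holl, N. Thuerey, The unreasonable effectiveness of solving inverse problems with neural networks, preprint, 2024.

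[10] J.E. Hutchinson, Y. Tonegawa, Convergence of phase interfaces in the van der Waals–Cahn–Hilliard theory, Calc. Var. Partial Differential Equations 10 (2000) 49–84.

[11] K. Kawaguchi, J. Huang, L.P. Kaelbling, Every local minimum value is the global minimum value of induced model in non-convex machine learning, arXiv:1904.03673.

[12] J. Kim, Y. Kim, Parameterized convex minorant for objective function approximation in amortized optimization, arXiv:2310.02519.

[13] T. Liu, T. Yang, Q. Zhang, Q. Lei, Optimization for amortized inverse problems, arXiv:2210.13983.

[14] J. Milnor, Topology from the Differentiable Viewpoint, University Press of Virginia, 1965.

[15] Yu. Nesterov, B.T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program. 108 (2006) 177–205.

[16] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.

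[17] M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, Acta Math. 160 (1988) 19–64.

[18] J. Wolfowitz, The minimum distance method, Ann. Math. Statist. 28 (1957) 75–88.

[19] J. Bhandari, D. Russo, Global optimality guarantees for policy gradient methods, arXiv:1906.01786.
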